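\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{array,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Sphere}{\mathbb{S}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Dini}{\mathrm{D}^{+}}
\newcommand{\e}{\mathrm{e}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\arsinh}{arsinh}
\newcolumntype{P}[1]{>{\raggedright\arraybackslash}p{#1}}

\title{Nested Cones in Rotary Self-Attention:\\
A Short Proof of the Explicit Consensus Rates on the Sphere}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
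Self-attention with rotary position embeddings (RoPE) defines a flow of tokens
on the unit sphere. Ye proved explicit half-angle contraction and tail bounds
for this flow, treating pairwise non-obtuse data and open semicircles by
separate nonsmooth calculations. We obtain both results from one short
argument. The convex cone generated by the tokens can only shrink, and a
maximum principle shows that its angular diameter $\Theta$ satisfies
$\tan(\Theta(t)/2)\le\e^{-2at}\tan(\Theta(0)/2)$, where $a$ is the softmax
floor. The proof needs no active-set calculus, Gr\"onwall estimate, or
path-length integral. It recovers all of Ye's constants, applies to every open
hemisphere in every dimension, and replaces the factor $1/a$ in the tail bound
by $2$.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Self-attention moves each token of a Transformer toward a weighted average of
all tokens \cite{vaswani}. With normalization, and with depth treated as time,
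the tokens become interacting particles on a sphere \cite{perspective}. A basic
question is how quickly they merge.

Rotary position embedding makes the weights depend on position by rotating
queries and keys \cite{su}. Ye \cite{ye} studied the resulting flow and proved
explicit consensus rates in two regions: pairwise non-obtuse configurations,
and open semicircles of the circle. These rates, with the accompanying
invariance and tail bounds, form the nonlinear convergence result announced in
the title of \cite{ye}. We take them as its main theorem and give a simpler
proof.

The key step is to measure the whole cone generated by the tokens. Along a
trajectory, the flow is a linear system with positive off-diagonal
coefficients, so these cones are nested. Moreover, any two vectors of the cone
can be pushed apart backward in time without leaving it, at a speed set by the
softmax floor. The first fact gives invariance and traps the limit point. The
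second gives the rate.

Our contributions are as follows.
\begin{enumerate}
  \item We prove one contraction inequality for the cone. Both regional
  theorems of \cite{ye}, including their Dini inequalities and boundary cases,
  follow from it.
  \item The inequality holds on every open hemisphere, where the diameter of
  the tokens themselves can increase.
  \item We bound the distance to the limit by the current cone diameter. This
  removes from the tail bound a prefactor that grows linearly in the number of
  tokens and exponentially in the inverse temperature.
\end{enumerate}

The complete proof is in Appendix~\ref{app:proofs}. It uses calculus and the
standard existence theory for ordinary differential equations, and no result
from the works cited below.

\section{Related work and scope of the contribution}
\label{sec:related}

\paragraph{Regional rates for attention.}
The model, the floor, and the half-angle estimates reproved here are due to Ye
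\cite{ye}. The proof in \cite[Appendix~C]{ye} differentiates three nonsmooth
quantities in turn: a hemisphere margin, a minimal inner product, and a phase
diameter. Table~\ref{tab:comparison} shows what replaces each step. Earlier,
the cone-collapse lemma of Geshkovski, Letrouit, Polyanskiy, and Rigollet
\cite{perspective} gave exponential consensus from an open hemisphere. Its
proof uses the monotone margin and the fact that the limit lies in the token
cone, but does not give the half-angle inequality. Alpay and Alpay
\cite[Theorem~B.1 and Lemma~K.1]{alpay} treat acute data for nonreciprocal
attention by differentiating pairwise inner products, and pass to hemispheres
in projective coordinates.

\begin{table}[ht]
\centering
\caption{The two proofs of the regional consensus rates.}
\label{tab:comparison}
\small
\begin{tabular}{@{}P{0.24\linewidth}P{0.42\linewidth}P{0.27\linewidth}@{}}
\toprule
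Conclusion & Proof in \cite{ye} & Proof here\\
\midrule
Hemisphere invariance
& Active sets and negative-part Gr\"onwall estimate & Nested cones\\
Non-obtuse invariance
& Second negative-part Gr\"onwall estimate & Nested cones\\
Semicircle invariance
& Exit-time argument & Nested cones\\
Non-obtuse rate
& Gram equations, active sets, Gr\"onwall & Theorem~\ref{thm:cone}\\
Semicircle rate
& Phase equations, active sets, Gr\"onwall & Theorem~\ref{thm:cone}\\
From rate to tail
& Speed bound and path-length integral & Nested cones\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Invariant hulls in consensus theory.}
Shrinking convex hulls are a standard tool for consensus \cite{moreau}. On
spheres, Markdahl, Thunberg, and Gon\c{c}alves \cite{markdahl} use the cone
generated by the agents. Thunberg, Markdahl, Bernard, and Gon\c{c}alves
\cite{lifting} lift the flow to Euclidean space and deduce a single limit point
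from nested hulls. Thus neither the nesting nor its use to locate the limit
originates here.

\paragraph{Projective contraction.}
The principle that positivity narrows a cone goes back to Birkhoff
\cite{birkhoff}. For the Wonham filter with transition rates $q_{ij}$,
Chigansky and Liptser \cite{chigansky} obtain the exponent
$2\min_{i\ne j}\sqrt{q_{ij}q_{ji}}$ from the arithmetic--geometric mean
inequality, which also produces our factor $2$. Cohen and Fausti \cite{cohen}
prove contraction at that rate for a hyperbolic tangent of the Hilbert
distance. Theorem~\ref{thm:cone} is a counterpart of these estimates for the
Euclidean angle. Our contribution is this angular inequality, its direct proof,
and the resulting derivation of Ye's rates.

\section{RoPE self-attention as a positive linear system}
\label{sec:model}

Fix $n\ge2$, an even dimension $d\ge2$, an inverse temperature $\beta\ge0$,
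and real positions $p_1,\dots,p_n$. For real frequencies
$\omega_1,\dots,\omega_{d/2}$, let $R_p$ rotate the $\ell$th coordinate plane
through the angle $\omega_\ell p$. The tokens $x_i\in\Sphere^{d-1}$ obey
\begin{equation}
\dot x_i=\sum_jA_{ij}\bigl(x_j-\ip{x_i}{x_j}x_i\bigr),
\qquad
A_{ij}=\frac{\e^{\beta s_{ij}}}{\sum_k\e^{\beta s_{ik}}},
\qquad
s_{ij}=\ip{R_{p_i}x_i}{R_{p_j}x_j}.
\label{eq:flow}
\end{equation}
This is a smooth tangent vector field on a compact manifold, so solutions are
unique and global. Since $|s_{ij}|\le1$,
\begin{equation}
A_{ij}=\frac1{1+\sum_{k\ne j}\e^{\beta(s_{ik}-s_{ij})}}
\ \ge\ a:=\frac1{1+(n-1)\e^{2\beta}},
\qquad 0<a\le\frac12.
\label{eq:floor}
\end{equation}
The constant $a$ is written $\underline a_{\beta,n}$ in \cite{ye}.

Fix a solution, and let $X(t)$ be the $n\times d$ matrix with rows $x_i(t)$.
Set $M=A-\diag\bigl(\sum_jA_{ij}\ip{x_i}{x_j}\bigr)_{i=1}^n$, a continuous
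function of $t$. The subtracted diagonal entries are at most $1$, so
\begin{equation}
\dot X=M(t)X,
\qquad M_{ij}\ge a\quad(i\ne j),
\qquad M+I\ge0.
\label{eq:linear}
\end{equation}
Inequalities between matrices or vectors are entrywise. The contraction proof
uses the dynamics only through \eqref{eq:linear}.

\section{Global contraction of the token cone}
\label{sec:results}

Write $\angle(u,v)\in[0,\pi]$ for the angle between nonzero vectors. On the
sphere it is the geodesic distance. Define the token cone and its angular
diameter by
\[
K(t)=\{\mu X(t):\mu\in\R^{1\times n},\ \mu\ge0\},
\qquad
\Theta(t)=\max_{u,v\in K(t)\setminus\{0\}}\angle(u,v).
\]

\begin{proposition}[Nested cones and invariant hemispheres]
\label{prop:nested}
For $0\le s\le t$ we have $K(t)\subseteq K(s)$. In particular, if
$w\in\Sphere^{d-1}$ and $m=\min_i\ip{x_i(0)}{w}\ge0$, then
$\ip{x_i(t)}{w}\ge m$ for all $i$ and all $t\ge0$.
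\end{proposition}

\begin{theorem}[Cone contraction]
\label{thm:cone}
Suppose the tokens start in an open hemisphere. Then $\Theta(t)<\pi$ for all
$t\ge0$, and
\begin{equation}
\tan\frac{\Theta(T)}2\le\e^{-2a(T-s)}\tan\frac{\Theta(s)}2,
\qquad 0\le s\le T.
\label{eq:cone}
\end{equation}
\end{theorem}

In both of Ye's regions, the cone has the same diameter as the tokens. Put
\[
c(t)=\min_{i<j}\ip{x_i(t)}{x_j(t)},
\qquad D(t)=\arccos c(t),
\]
and write $\Dini f(t)=\limsup_{h\downarrow0}(f(t+h)-f(t))/h$.

\begin{theorem}[Regional consensus rates, Ye]
\label{thm:regional}
Suppose that one of the following conditions holds at time $0$.
\begin{itemize}
  \item[\textup{(N)}] The tokens are pairwise non-obtuse: $c\ge0$.
  \item[\textup{(S)}] We have $d=2$ and $\max_i\theta_i-\min_i\theta_i<\pi$,
  where $x_i=(\cos\theta_i,\sin\theta_i)$ with $\theta_i(t)\in\R$ continuous.
\end{itemize}
Then that condition holds for all $t\ge0$, and $\Theta=D$. Under \textup{(S)},
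also $D=\max_i\theta_i-\min_i\theta_i$. In either case, for every $t\ge0$,
\begin{align}
\tan\frac{D(t)}2&\le\e^{-2at}\tan\frac{D(0)}2,
&\Dini D(t)&\le-2a\sin D(t),
\label{eq:angle-rates}\\
\frac{1-c(t)}{1+c(t)}&\le\e^{-4at}\,\frac{1-c(0)}{1+c(0)},
&\Dini c(t)&\ge2a\bigl(1-c(t)^2\bigr).
\label{eq:cosine-rates}
\end{align}
In particular, $c(0)=0$ gives $c(t)\ge\tanh(2at)$.
\end{theorem}

\begin{corollary}[Common limit and improved tail]
\label{cor:tail}
Tokens that start in an open hemisphere have a common limit
$x_\infty\in\Sphere^{d-1}$. With $Q(t)=\e^{-2at}\tan(\Theta(0)/2)$,
\begin{equation}
\angle(x_i(t),x_\infty)\le2\arctan Q(t)
\le\frac1a\arsinh Q(t)\le\frac{Q(t)}a.
\label{eq:tail}
\end{equation}
This applies under \textup{(N)} and under \textup{(S)}, with $\Theta(0)=D(0)$.
\end{corollary}

\paragraph{Correspondence of statements.}
Proposition~\ref{prop:nested} contains \cite[Proposition~6.1]{ye}, and
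Theorem~\ref{thm:regional} contains \cite[Theorems~6.2 and~6.3]{ye}. The last
two upper bounds in \eqref{eq:tail} are those of \cite[Corollary~6.5]{ye}. The
first is at most $2Q(t)$.

\paragraph{Cone diameter versus token diameter.}
One cannot replace $\Theta$ by $D$ in Theorem~\ref{thm:cone}. Take $\beta=0$,
$n=5$, and $d=4$. Start from unit vectors $x_1,x_2,x_3$ with mutual inner
products $-1/3$, and put $x_4=x_5=x_3$. Every token has inner product $1/3$
with $x_1+x_2+x_3$, so the data lie in an open hemisphere. However, at $t=0$,
\[
\frac{\mathrm d}{\mathrm dt}\ip{x_1}{x_2}
=\frac{1-\ip{x_1}{x_2}}5\sum_k\ip{x_1+x_2}{x_k}=-\frac8{45}.
\]
Hence $D(t)>D(0)$ for small $t>0$.

\section{Limitations and open problems}
\label{sec:limitations}

The hemisphere in Theorem~\ref{thm:cone} must be open, since configurations
supported on two antipodal points are stationary. The constant $2$ in the
exponent cannot be raised uniformly over the model class, since $n=2$ and
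$\beta=0$ give $\dot D=-2a\sin D$. Both examples appear in \cite{ye}. We do not
determine the best exponent for each fixed $n$ and $\beta$.

The argument requires identity values and a positive floor. With an attention
mask the cones remain nested, but a rate would have to use the structure of the
mask. The spectral and twisted-state formulas of \cite{ye} are separate results
and are not reproved here.

\section{Conclusion}
\label{sec:conclusion}

The regional consensus rates for RoPE attention follow from two properties of
the token cone. Nonnegative weights make the cones nested, and the softmax
floor makes their half-angle tangent decay at rate $2a$. Non-obtuse
configurations and semicircles are two cases in which this decay can be read
directly from the tokens.

\appendix
\section{Proofs of the cone and consensus estimates}
\label{app:proofs}

\subsection{Nested cones}

\begin{proof}[Proof of Proposition~\ref{prop:nested}]
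By \eqref{eq:linear}, $\e^{t-s}X(t)=\Phi(t)X(s)$, where $\dot\Phi=(M+I)\Phi$
and $\Phi(s)=I$. Every Picard iterate for $\Phi$ is nonnegative, so
$\Phi(t)\ge0$ and $K(t)\subseteq K(s)$. For $m\ge0$, the set
$\{z:\ip zw\ge m\norm z\}$ is a convex cone. It contains the initial tokens,
hence $K(0)$, hence every $x_i(t)$.
\end{proof}

\subsection{The maximum principle}

\begin{proof}[Proof of Theorem~\ref{thm:cone}]
Fix $\kappa<2a$. For $t\in[s,T]$ and nonzero row vectors $\mu,\nu\ge0$, set
\[
F(t,\mu,\nu)=\e^{\kappa t}\tan\tfrac12\angle\bigl(\mu X(t),\nu X(t)\bigr).
\]
By Proposition~\ref{prop:nested}, $\mu X(t)$ and $\nu X(t)$ lie in a fixed open
half-space bounded by a hyperplane through the origin. Their angle is therefore
defined and less than $\pi$, and $F$ is continuous. Rescaling $\mu$ or $\nu$
does not change $F$, so $F$ attains its maximum at some $(t,\mu,\nu)$ with
$\mu,\nu$ probability vectors.

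Suppose that this maximum is positive and that $t>s$. Write $u=\mu X(t)$,
$v=\nu X(t)$, $\theta=\angle(u,v)\in(0,\pi)$, and $M=M(t)$. Put
\[
\mu_h=\mu+h(\mu M-a\nu),
\qquad
\nu_h=\nu+h(\nu M-a\mu).
\]
If $\mu_k=0$, then $(\mu M)_k=\sum_{i\ne k}\mu_iM_{ik}\ge a\ge a\nu_k$. Thus
$\mu_h$, and likewise $\nu_h$, is nonnegative and nonzero for small $h>0$.
Since $X(t-h)=(I-hM)X(t)+o(h)$, the terms in $M$ cancel to first order:
\[
\mu_hX(t-h)=u-hav+o(h),
\qquad
\nu_hX(t-h)=v-hau+o(h).
\]
The component of $v$ orthogonal to $u$ has length $\norm v\sin\theta$.
Subtracting $hav$ therefore turns $u$ away from $v$, in their common plane,
through the angle $ha\norm v\sin\theta/\norm u+o(h)$. The same holds with $u$
and $v$ exchanged, so the angle increases by
\[
ha\left(\frac{\norm v}{\norm u}+\frac{\norm u}{\norm v}\right)\sin\theta+o(h)
\ \ge\ 2ha\sin\theta+o(h).
\]
The derivative of $\log\tan(\theta/2)$ is $1/\sin\theta$. Hence
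\[
\log F(t-h,\mu_h,\nu_h)-\log F(t,\mu,\nu)\ge(2a-\kappa)h+o(h)>0
\]
for small $h>0$, contradicting maximality.

Thus either $F\equiv0$ or its maximum occurs at time $s$. In both cases
$\e^{\kappa T}\tan(\Theta(T)/2)\le\e^{\kappa s}\tan(\Theta(s)/2)$. Let
$\kappa\uparrow2a$.
\end{proof}

\subsection{The two regions}

\begin{proof}[Proof of Theorem~\ref{thm:regional}]
Assume (N). Then $\ip{x_i(0)}{\sum_jx_j(0)}\ge1$, so the tokens start in an
open hemisphere. Any two vectors of $K(0)$ have a nonnegative inner product, so
nesting gives $c(t)\ge0$. Convex combinations $u,v$ of the tokens at time $t$
satisfy $\ip uv\ge c(t)\ge c(t)\norm u\norm v$. Hence $\Theta(t)=D(t)$.

Assume (S), and let $J=[\min_i\theta_i(0),\max_i\theta_i(0)]$. The arc $J$ lies
in an open semicircle, and $K(0)$ is the sector over it. Nesting gives
$\theta_i(t)\in J+2\pi\Z$, so $\theta_i(t)\in J$ by continuity. Hence $K(t)$ is
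the sector between the extreme phases, and
$\Theta=D=\max_i\theta_i-\min_i\theta_i<\pi$.

In both cases, Theorem~\ref{thm:cone} now says that for $t,h\ge0$,
\[
D(t+h)\le\psi(h):=2\arctan\Bigl(\e^{-2ah}\tan\frac{D(t)}2\Bigr),
\qquad c(t+h)\ge\cos\psi(h).
\]
Equality holds at $h=0$ and $\psi'(0)=-2a\sin D(t)$, which gives both Dini
inequalities. Taking $t=0$ and using $\tan^2(D/2)=(1-c)/(1+c)$ gives the other
two bounds in \eqref{eq:angle-rates} and \eqref{eq:cosine-rates}. For $c(0)=0$,
the bound $(1-c)/(1+c)\le\e^{-4at}$ rearranges to $c\ge\tanh(2at)$.
\end{proof}

\subsection{The limit point}

\begin{proof}[Proof of Corollary~\ref{cor:tail}]
The sets $K(t)\cap\Sphere^{d-1}$ are nonempty, compact, and nested, so they
share a point $x_\infty$. Both $x_i(t)$ and $x_\infty$ lie in $K(t)$, whence
\[
\angle(x_i(t),x_\infty)\le\Theta(t)\le2\arctan Q(t)\longrightarrow0.
\]
The rest of \eqref{eq:tail} follows from $2\le1/a$ and
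$\arctan Q\le\arsinh Q\le Q$ for $Q\ge0$.
\end{proof}

\end{document}
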